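# THE PRICE OF FEEDBACK IN MULTIVARIATE NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

The accuracy of a smoother is usually assessed conditionally on the design. This is no longer justified when design points depend on earlier responses, and we determine how much accuracy can then be lost. We estimate a regression function of $d$ variables, or a first partial derivative, at a point from $n$ observations with standard normal errors. The function lies in a known Hölder ball of order $\nu$, or in the unit ball of the Matérn Hilbert space of smoothness $\nu$. Squared error is divided by the minimax linear risk that the realized design would have had if it had been fixed in advance. For $\nu>1$ and $d\ge2$, the minimax expectation of this ratio, in the worst case over feedback rules, has exact order $n^\gamma$. Here $1/\gamma=1+\nu/(\nu-1)+2\nu/(d-1)$ in the Hölder case, and $1/\gamma$ is larger by one in the Matérn case. For $\nu>1$ and $d=1$ the exact order is $\log n$. For function values with $\nu\le1$ it is at most $\log n$. When $\nu>1$ and $d\ge2$, a single interim look at the data can already cost a power of $n$.

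*Key words and phrases.* Conditional mean squared error, derivative estimation, design adaptation, Matérn kernel, sequential design, stochastic approximation.

**1. Introduction.** A central aim of smoothing theory is an estimator that makes good use of whatever design it is given. Fan (1992) showed that local linear regression has a property of this kind. Ruppert and Wand (1994) treated several predictors, boundary points and derivatives by computing the bias and variance of weighted least squares conditionally on the design. They observed that their exact conditional formulas also cover dependent predictors. This rests on their assumption that the errors are independent of all the predictors, which fails in autoregression, adaptive control and sequential experiments. In this paper we ask whether any estimator can deliver, in those settings, the accuracy that a conditional calculation promises.

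We work with the model

$$Y_i=m(X_i)+\varepsilon_i,\qquad X_i\in\mathbb R^d,\quad i=1,\dots,n.$$

The function $m$ belongs to the unit ball $\mathcal B$ of one of two spaces of functions on $\mathbb R^d$, indexed by $\nu>0$. Put $p=\lceil\nu\rceil-1$. In the *Hölder case* the norm is

$$\|f\|=\|f\|_{C^\nu}=\max_{|j|\le p}\sup|D^jf|+\max_{|j|=p}\sup_{x\ne y}\frac{|D^jf(x)-D^jf(y)|}{|x-y|^{\nu-p}},$$

and we set $q=\infty$. In the *Matérn case* it is the Sobolev norm of order $\nu+d/2$,

$$\|f\|^2=\int(1+|\omega|^2)^{\nu+d/2}|\widehat f(\omega)|^2\,d\omega,$$

and we set $q=2$. The quantity to be estimated is $Tm=m(x)$ or, if $\nu>1$, $Tm=\partial_jm(x)$, where $x\in[0,1]^d$. We call such a functional $T$ a *target*.

If the design is fixed and the errors are independent standard normal, the smallest maximum mean squared error of a linear smoother is

$$R_T=\inf_{w\in\mathbb R^n}\Bigg[\sup_{f\in\mathcal B}\Big\{\sum_{i=1}^nw_if(X_i)-Tf\Big\}^2+\sum_{i=1}^nw_i^2\Bigg].\tag{1.1}$$

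The infimum covers local polynomial fits of every degree, with every kernel and bandwidth matrix. Weights chosen in this way go back to Sacks and Ylvisaker (1978), and nonlinear estimators can improve on $R_T$ by at most a factor $5/4$ [Donoho (1994)]. Thus $R_T$ measures what the design is worth.

A *feedback rule* makes each $X_i$ a measurable function of $Y_1,\dots,Y_{i-1}$. Then $R_T$ is an observable random variable. For independent standard normal errors we define the *price of feedback* by

$$\Lambda_n=\inf_{\widehat T}\ \sup_{\text{rules}}\ \sup_{m\in\mathcal B}E\big\{(\widehat T-Tm)^2/R_T\big\}.$$

Let

$$\lambda_n=\begin{cases}n^\gamma,&d\ge2\text{ and }\nu>1,\\ \log n,&\text{otherwise},\end{cases}\qquad \frac1\gamma=1+\frac2q+\frac{\nu}{\nu-1}+\frac{2\nu}{d-1}.\tag{1.2}$$

Our main result is that, for every target,

$$\Lambda_n\asymp\lambda_n\quad\text{if }\nu>1,\qquad\qquad\Lambda_n=O(\log n)\quad\text{if }\nu\le1.\tag{1.3}$$

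For example, with two predictors and bounded second derivatives, the usual setting for local linear regression, the price is of order $n^{1/7}$. The upper bound is attained without knowledge of the rule. The lower bound holds even if the rule is known.

The closest earlier work concerns linear models. Lai and Wei (1982) showed that feedback adds a logarithmic factor to the condition for consistency of least squares. Khamaru, Deshpande, Lattimore, Mackey and Wainwright (2021) and Lin, Ying, Ghosh, Khamaru and Zhang (2023) gave minimax lower bounds for a single coefficient, with losses that grow with $\log n$ or with the number of parameters. In nonparametric regression, Delattre and Gaïffas (2011) obtained design-dependent bounds for kernel averages with martingale errors.

In the Matérn case, $R_T$ is the posterior variance of $Tm$ under the associated Gaussian process prior. Vakili, Scarlett and Javidi (2021) asked how much this variance must be inflated to give valid confidence intervals for sequential designs. Up to logarithms, the standard bound gives the factor $n^{d/(2\nu+d)}$ [Chowdhury and Gopalan (2017)]. Retuning the regularization, as in Whitehouse, Wu and Ramdas (2023), gives $n^{d/(2\nu+2d)}$. Lattimore (2023) showed, in continuous time, that bounds of this type cannot be improved for general kernels. For Matérn kernels, $\lambda_n$ is smaller than both factors by a power of $n$, for every $d$ and $\nu$.

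Section 2 proves the upper bound in (1.3), and Section 3 proves the lower bound for $d\ge2$. Section 4 treats a single predictor and designs with only two stages.

One geometric idea underlies both bounds. Feedback can hide the difference between two regression functions by steering the design toward the set where they agree. At the scale relevant to the target, that set is at most $(d-1)$-dimensional, and the price is the number of bits needed to describe the difference near it.

**2. Conditional mean squared error under feedback.** The upper bound needs neither normal errors nor an explicit rule. We make the following assumptions.

(A1) The function $m$ belongs to $\mathcal B$, and $\mathcal B$ is known.

(A2) For some filtration $(\mathcal F_i)$, $X_i$ is $\mathcal F_{i-1}$-measurable, $\varepsilon_i$ is $\mathcal F_i$-measurable and $E(e^{t\varepsilon_i}\mid\mathcal F_{i-1})\le e^{t^2/2}$ for all real $t$.

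Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $\nu$ and may change from line to line. Cubes are closed and have sides parallel to the axes.

THEOREM 2.1. *For each $n\ge2$ there is an estimator $\widehat m$ with values in $\mathcal B$ that has the following property. If* (A1) *and* (A2) *hold and $t>0$, then with probability at least $1-e^{-t}$,*

$$(T\widehat m-Tm)^2\le C(\lambda_n+t)R_T\qquad\text{simultaneously for all targets }T.\tag{2.1}$$

*In particular, $\Lambda_n\le C\lambda_n$.*

REMARK 1. Inequality (2.1) gives a confidence band on $[0,1]^d$ that is valid for every feedback rule. If $\nu>1$, Theorems 3.1 and 4.1 show that the order of the multiplier $\lambda_n$ cannot be reduced, even at one point, for any fixed coverage above $2/3$. This answers the question of Vakili, Scarlett and Javidi for Matérn kernels with $\nu>1$, provided the interval may be centered at any estimator. For intervals centered at the posterior mean, only our lower bounds apply.

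REMARK 2. The estimator looks for a function whose residual sum of squares cannot be reduced much by a local piecewise polynomial correction. It is related to the multiresolution estimators of Nemirovski (2000). We make no claim that it is fast to compute, or that the factor $\log n$ is sharp when $\nu\le1$.

We first collect standard properties of the two spaces. Let $E(f,Q)$ be the uniform distance on a cube $Q$ from $f$ to the polynomials of degree less than $\lceil\nu+d/q\rceil$. Write $\Delta_y^r$ for the $r$th difference with step $y$. When $\nu>1$, put

$$r=\lceil\nu\rceil,\qquad\beta=(\nu-1)/\nu.$$

Fix a smooth function $\phi$ that equals 1 on $\{|x|\le1/4\}$ and is supported in $\{|x|<1/2\}$.

LEMMA 2.1. *Let $\|f\|\le1$.*

(a) *We have $|f|\le C$. If $\nu>1$, then also $|\nabla f|\le C$, $|\nabla f(x)-\nabla f(x')|\le C|x-x'|^\beta$ and $|\Delta_y^r\nabla f|\le C|y|^{\nu-1}$.*

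(b) *There is an $\widetilde f$ with $\|\widetilde f\|\le1$, $\|\widetilde f\|_{C^\nu}\le C(\log n)^{1/2}$ and $|f-\widetilde f|\le1/n$. If $\nu>1$, it also satisfies $|\nabla f-\nabla\widetilde f|\le1/n$.*

(c) *For any family of nonoverlapping cubes of side $h\le3$, the numbers $E(f,Q)$ have $\ell^q$ norm at most $Ch^\nu$.*

(d) *For a cube $Q$ of side $\rho\le3$, there is an $f_Q$ that equals $f$ in a neighborhood of the concentric cube of side $\rho/3$ and satisfies*

$$|f_Q|\le|f|1_Q,\qquad\|f_Q\|\le C\Big(1+\rho^{-\nu}\sup_Q|f|\Big).$$

(e) *If $z_1,\dots,z_k$ are at mutual distances at least $\delta$, where $\delta\le1$, and if $|\xi_j|\le1$, then $\|\sum_j\xi_j\phi\{(\cdot-z_j)/\delta\}\|\le C\delta^{-\nu}k^{1/q}$.*

PROOF. In the Hölder case, (a) and (c) follow from Taylor's theorem, (b) holds with $\widetilde f=f$, and (e) follows because the supports are disjoint.

In the Matérn case, the Cauchy–Schwarz inequality gives

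$$\int|\psi\widehat f|\le\Big\{\int|\psi(\omega)|^2(1+|\omega|^2)^{-\nu-d/2}\,d\omega\Big\}^{1/2}.$$

The choices $\psi=1$, $|\omega|$, $|\omega|^{1+\beta}$ and $|\omega|\min(1,|y||\omega|)^r$ prove (a). For (b), delete the frequencies $|\omega|>n^C$, with $C$ large. The errors are bounded by taking $\psi=1$ and $\psi=|\omega|$ on the deleted set. The Hölder norm is bounded by taking $\psi=(1+|\omega|)^\nu$ on its complement. Sobolev's embedding and the Bramble–Hilbert lemma [Dupont and Scott (1980)] bound $E(f,Q)$ by $Ch^\nu$ times the top-order Sobolev seminorm of $f$ on $Q$. The squares of these seminorms sum to at most $C$, which proves (c). The function in (e) has Sobolev norm of integer order $l$ at most $C\delta^{d/2-l}k^{1/2}$. Interpolating between $l=0$ and $l=\lceil\nu+d/2\rceil$ proves (e).

For (d), in either case, rescale $Q$ to the unit cube. This multiplies the top-order seminorm by $\rho^\nu$. On the unit cube, the full norm is at most $C$ times the sum of that seminorm and the supremum. Multiply by a fixed smooth cutoff and undo the scaling. The last step multiplies the norm by at most $C\rho^{-\nu}$. □

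The main step is a covering lemma in which errors proportional to $|f|$ are allowed. Let $L=C(\log n)^{1/2}\ge1$ be the bound in Lemma 2.1(b), and put

$$a=(\lambda_n/n)^{1/2},\qquad M=M_0\lambda_n^{1/2},$$

where $M_0$ is a sufficiently large constant.

LEMMA 2.2. *Let $n$ be large and let $Q$ be a cube of side $\rho\le3$. There is a set $\mathcal G_Q$ of at most $\exp(C\lambda_n)$ piecewise polynomials, all vanishing outside $Q$, with the following property. Whenever*

$$\|f\|\le1,\qquad\|f\|_{C^\nu}\le L,\qquad\sup_Q|f|\ge M\rho^\nu,$$

*some $g\in\mathcal G_Q$ satisfies $|g-f|\le|f|/4+2a$ on $Q$.*

We prove this lemma after the theorem.

PROOF OF THEOREM 2.1. For any $u$ of finite norm, write $Tu=\{Tu-\sum w_iu(X_i)\}+\sum w_iu(X_i)$. The Cauchy–Schwarz inequality and (1.1) give

$$(Tu)^2\le R_T\Big\{\|u\|^2+\sum_iu(X_i)^2\Big\}.\tag{2.2}$$

Applying this to a translate of a fixed smooth function shows that $R_T\ge c/n$. Since targets are bounded on $\mathcal B$, we may assume that $n$ is large.

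Let $J$ be the least integer with $M(3\cdot2^{-J})^\nu\le n^{-1/2}$. A *window* is the concentric triple of a dyadic subcube of $[0,1]^d$ of side $2^{-j}$, where $0\le j\le J$. There are at most $n^C$ windows. Let $\mathcal G$ consist of 0 and of all $\pm g$ with $g\in\mathcal G_Q$ for some window $Q$. Then $\log|\mathcal G|\le C\lambda_n$. Define

$$S(u)=\max_{g\in\mathcal G}\sum_i\big[2g(X_i)\{Y_i-u(X_i)\}-g(X_i)^2\big].$$

This is the largest reduction in the residual sum of squares obtainable by adding a member of $\mathcal G$ to $u$. Fix a sequence that is dense in $\mathcal B$ for locally uniform convergence. Let $\widehat m$ be its first member with $S(\widehat m)\le\inf_{\mathcal B}S+1$.

By (A2), $\exp\sum_i\{g(X_i)\varepsilon_i-g(X_i)^2/2\}$ has expectation at most 1 for each $g$. Hence, with probability at least $1-e^{-t}$,

$$S(m)\le2\log|\mathcal G|+2t\le C\lambda_n+2t.$$

We work on this event. Put $f=(\widehat m-m)/2$, so that $\|f\|\le1$. Use $g$ in the definition of $S(m)$ and $-g$ in that of $S(\widehat m)$, and add. This gives

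$$\sum_i\{2g(X_i)f(X_i)-g(X_i)^2\}\le S(m)+\tfrac12,\qquad g\in\mathcal G.\tag{2.3}$$

Take $\widetilde f$ from Lemma 2.1(b), and let $T$ be a target at $x$. Choose nested dyadic cubes containing $x$, with triples $Q_0\supset\dots\supset Q_J$. Let $Q$ be the first triple for which $\sup_Q|\widetilde f|\ge M\rho^\nu$, where $\rho$ is its side. If there is none, let $Q=Q_J$. Since $|\widetilde f|\le C<M$, we have $Q\ne Q_0$. The preceding triple therefore gives

$$\sup_Q|\widetilde f|\le2^\nu M\rho^\nu.\tag{2.4}$$

We claim that also

$$\sum_{X_i\in Q}\widetilde f(X_i)^2\le C(\lambda_n+t).\tag{2.5}$$

If no triple met the condition, the sum is at most 1 by the choice of $J$. Otherwise Lemma 2.2 supplies a $g\in\mathcal G_Q$ with $|g-f|\le|f|/4+4a$ on $Q$. On $Q$ we then have

$$2gf-g^2=f^2-(g-f)^2\ge\tfrac78f^2-32a^2.$$

Since $g$ vanishes outside $Q$, $na^2=\lambda_n$ and $|f-\widetilde f|\le1/n$, inequality (2.3) yields (2.5).

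Apply (2.2) to the function $u=\widetilde f_Q$ of Lemma 2.1(d). By (2.4) and (2.5),

$$(T\widetilde f)^2=(Tu)^2\le C(\lambda_n+t)R_T.$$

Finally, $(Tf-T\widetilde f)^2\le n^{-2}\le CR_T$. This proves (2.1). Integrating over $t$ gives the bound on $\Lambda_n$. □

To prove Lemma 2.2 we show that a function dominated by its Taylor polynomial is nearly zero on few cubes. Results in this spirit go back to Yomdin (1984). We use two known facts about a nonzero polynomial $P$ of degree at most $l$ on the unit cube $Q$. First, if $Z\subset Q$ has volume $|Z|>0$, then

$$\sup_Q|P|\le(4d/|Z|)^l\sup_Z|P|\tag{2.6}$$

[Brudnyi and Ganzburg (1973)]. Second, the points within distance $h$ of the zeros of $P$ in $Q$ have volume at most $C_{d,l}h$, for $h\le\sqrt d$ [Wongkew (1993)]. Consequently these zeros meet at most $C_{d,l}2^{i(d-1)}$ dyadic cubes of side $2^{-i}$.

LEMMA 2.3. *Let $\nu>1$ and fix $C_0>0$. Suppose that $Q$ has side $\rho$, that $\|f\|_{C^\nu}\le L$ and that $\sup_Q|f|\ge AL\rho^\nu$, where $A$ exceeds a sufficiently large constant. Let $n_j$ be the number of dyadic subcubes of $Q$ of side $h=2^{-j}\rho$ that contain a point where $|f|\le C_0Lh^\nu$. Then*

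$$n_j\le C^{1+j/\log A}\,2^{j(d-1)}.$$

*If $d=1$, then $n_j\le C$. The constants may depend on $C_0$.*

PROOF. We use only the top-order Hölder seminorm, so we may rescale to $L=\rho=1$. Let $Q'$ be a dyadic subcube of side $h$, and let $P$ be the Taylor polynomial of $f$ of degree $p$ at its center. Then $|f-P|\le C$ on $Q$ and $|f-P|\le Ch^\nu$ on $Q'$. Hence $\sup_Q|P|\ge A/2$. By scaling and the equivalence of norms on polynomials,

$$\sup_{Q'}|P|\ge cAh^p\ge cAh^\nu.$$

It follows that there is a positive integer $j_0\ge c\log A$, the same for all $Q'$, such that the points of $Q'$ with $|f|\le C_0h^\nu$ lie in

$$Z=\{x\in Q':|P(x)|\le\tau\},\qquad\tau=2^{-pj_0}\sup_{Q'}|P|.$$

By (2.6), $|Z|\le C2^{-j_0}|Q'|$.

Consider the subcubes of $Q'$ of side $2^{-i}h$, where $i\le j_0$. At most $C2^{id-j_0}\le C2^{i(d-1)}$ of them are contained in $Z$. Any other subcube that meets $Z$ contains a zero of the nonzero polynomial $P^2-\tau^2$, and there are at most $C2^{i(d-1)}$ of these. Every ancestor of a counted cube is also counted. Therefore $n_{j+i}\le C2^{i(d-1)}n_j$ for $i\le j_0$, and iteration proves the first assertion.

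Now let $d=1$ and $D=\max_{l\le p}\sup_Q|f^{(l)}|\ge A$. Taylor's theorem shows that $\max_{l\le p}|f^{(l)}(y)|\ge cD$ at each $y\in Q$. The derivatives of order below $p$ are $D$-Lipschitz, and $f^{(p)}$ has oscillation at most 1. So $Q$ is a union of at most $C$ intervals, on each of which some derivative of order $l\le p$ satisfies $|f^{(l)}|\ge cA$.

Suppose that such an interval contained $l+1$ points, at mutual distances at least $h$, where $|f|\le C_0h^\nu$. The $l$th divided difference at these points would have absolute value at most $(l+1)C_0$. By the mean value theorem it has absolute value at least $cA/l!$. This is impossible for large $A$, so $n_j\le C$. □

PROOF OF LEMMA 2.2. We encode $f$ on an adaptive tree, following the approach of Birman and Solomjak (1967) and Cohen, Dahmen, Daubechies and DeVore (2001).

Let $C_1$ be the constant in Lemma 2.1(c). For a dyadic subcube $Q'$ of $Q$ of side $h$, set $e(Q')=E(f,Q')$ if $d\ge2$, and $e(Q')=C_1h^\nu$ if $d=1$. In both cases $e$ is monotone under inclusion and $E(f,Q')\le e(Q')\le C_1h^\nu$. Let $\eta(Q')$ be the smallest of $a,2a,4a,\dots$ that is at least $e(Q')$. Starting from $Q$, split a cube $Q'$ into its $2^d$ children if and only if

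$$\eta(Q')>\max\Big\{a,\ \tfrac18\min_{Q'}|f|\Big\}.$$

A split cube satisfies

$$a<e(Q')\le C_1h^\nu,\qquad\min_{Q'}|f|\le16C_1h^\nu.\tag{2.7}$$

In particular, the tree has at most $C\log n$ generations.

For each cube and each possible value of $\eta$, fix a maximal $\eta$-separated set, in the uniform norm on that cube, of polynomials of degree less than $\lceil\nu+d/q\rceil$. At each node $Q'$ choose a member $P_{Q'}$ within $2\eta(Q')$ of $f$. Let $g=P_{Q'}$ on each leaf, with common faces assigned by a fixed convention, and let $g=0$ outside $Q$. The stopping rule gives $|g-f|\le|f|/4+2a$ on $Q$.

It remains to describe $g$ with $C\lambda_n$ bits. At each node we record $\eta$, the polynomial and whether the node is split. The root takes $C\log n$ bits, because $|f|\le C$ and $a\ge n^{-1/2}$. Suppose that a child has tolerance $\eta'$ and its parent has tolerance $\eta$. Their polynomials differ by at most $4\eta$ on the child, so a volume comparison leaves at most $(9\eta/\eta')^C$ choices for the child's polynomial. Given the parent, the child thus takes at most

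$$C\{1+\log(\eta/\eta')\}\tag{2.8}$$

bits.

If the root is not split, we are done. If it is split, (2.7) shows that $f$ has oscillation at least $M\rho^\nu/2$ on $Q$. For $\nu\le1$ the oscillation is at most $CL\rho^\nu$, which is a contradiction when $M_0$ is large. So we may assume that $\nu>1$. The oscillation is then at most $C\rho$, and hence

$$\rho\le C\lambda_n^{-1/\{2(\nu-1)\}}.\tag{2.9}$$

By (2.7), Lemma 2.3 bounds the number of split cubes in each generation, with $C_0=16C_1$ and $A=M/L$. If $d=1$, there are at most $C\log n$ split cubes in all, and $\eta/\eta'\le2^{\nu+1}$ in (2.8). This settles that case.

Let $d\ge2$. Now $\log A\ge c\log n$, so generation $j$ contains at most $C2^{j(d-1)}$ split cubes. Let $N(s)$ be the total number of split cubes with $e(Q')>s$. By Lemma 2.1(c), generation $j$ contributes at most $(C_12^{-j\nu}\rho^\nu/s)^2$ to $N(s)$ if $q=2$. If $q=\infty$, it contributes nothing unless $C_12^{-j\nu}\rho^\nu>s$. Summing the smaller of the two bounds over $j$, we obtain

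$$N(s)\le C(\rho^\nu/s)^\zeta,\qquad\frac1\zeta=\frac{\nu}{d-1}+\frac1q.$$

Since $1/a=\lambda_n^{(1/\gamma-1)/2}$, (1.2) and (2.9) give $\rho^\nu/a\le C\lambda_n^{1/\zeta}$. A split cube with $\eta=2^ia$ has $i\ge1$ and is counted in $N(2^la)$ for $l=0,\dots,i-1$. The sum of (2.8) over all children is therefore at most

$$C\sum_{l\ge0}N(2^la)\le C\lambda_n\sum_{l\ge0}2^{-l\zeta}\le C\lambda_n.\qquad\square$$

**3. Root-finding designs.** We now show that the power in Theorem 2.1 is necessary. The rule used is of a familiar type. At each of many values of the first $d-1$ predictors, it adjusts the last predictor toward the current Bayes estimate of the level at which the mean response is zero. Dose finding within strata has this form.

THEOREM 3.1. *Let $d\ge2$ and $\nu>1$, let $T$ be a target, and suppose that the errors are independent standard normal. For all large $n$ there is a feedback rule under which every estimator $\widehat T$ satisfies*

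$$\sup_{m\in\mathcal B}P_m\{(\widehat T-Tm)^2\ge cn^\gamma R_T\}\ge\tfrac13.$$

REMARK 3. When $m=0$, the design constructed below has $R_T\le C/n$ for the function value and $R_T\le Cn^{-\gamma}$ for the derivative, with probability tending to 1. Repeating the experiment at the same points with fresh errors would achieve these risks. The original data, however, cannot distinguish $m=0$ from a mixture of functions whose derivative at $x$ is a fixed positive constant. By Theorem 2.1, $n^\gamma R_T\to0$ in probability is sufficient for consistency. For derivatives, then, $n^\gamma$ plays the role of the logarithm in the condition of Lai and Wei (1982).

REMARK 4. The use of many nuisance parameters to conceal one coefficient appears in the linear-model lower bounds cited in Section 1. Here those parameters are the heights of small bumps along a hyperplane. The bumps must be close enough to $x$ for slopes measured there to be informative about $T$. This requirement produces the term $\nu/(\nu-1)$ in (1.2).

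PROOF OF THEOREM 3.1. After translating and permuting coordinates, we may assume that $Tm$ is $m(0)$ or $\partial_dm(0)$. For a large integer $u$, put

$$k=u^{d-1},\qquad\rho=k^{-1/\{2(\nu-1)\}},\qquad\delta=\rho/u,\qquad a=\delta^\nu k^{-1/q}.$$

These definitions imply, as $u\to\infty$, that

$$k/a^2=k^{1/\gamma},\qquad a^\beta\le\rho^{\nu-1}=k^{-1/2},\qquad ka^2\le k^{-1/(\nu-1)}\to0,\qquad a/\delta\to0.\tag{3.1}$$

Consider the $k$ points $y=\delta j$ with $j\in\mathbb Z^{d-1}$, $ru\le j_1<(r+1)u$ and $0\le j_l<u$ for $l>1$. For each of them, call $\{y,2y,\dots,ry\}$ a *group* and call its members *sites*. The ranges of the first coordinate for different multiples are disjoint. So there are $rk$ distinct sites, all of norm between $\rho$ and $C\rho$. Write $z_y=(y,a)\in\mathbb R^d$ and $z_0=(0,a)$.

For $\theta\in\{0,1\}$ and $|\xi_y|\le1$, define

$$m_{\theta,\xi}(x)=b\Big[\theta(x_d-a)\phi(x)-a\sum_{\text{sites }y}\xi_y\phi\{(x-z_y)/\delta\}\Big].$$

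By Lemma 2.1(e), all these functions lie in $\mathcal B$ if $b$ is a small positive constant. Put $\alpha=ba$. For large $u$ and $|t|\le1$,

$$m_{\theta,\xi}(y,a+at)=\alpha(\theta t-\xi_y),\qquad m_{\theta,\xi}(z_0)=0,\qquad Tm_{\theta,\xi}=\theta\tau,\tag{3.2}$$

where $\tau=-ba$ for the function value and $\tau=b$ for the derivative. Let $N=\lceil\alpha^{-2}\rceil$, and take the largest $u$ with $rkN\le n/4$. Then $k\asymp n^\gamma$ and $a^2\asymp k/n$.

*The rule.* Visit the sites in turn. At site $y$ take $N$ observations, the $i$th at $(y,a+at_i)$, where

$$t_i=\tanh s_{i-1},\qquad s_i=s_{i-1}+\alpha(\alpha t_i-Y_i),\qquad s_0=0.$$

The index $i$ starts again at each site. Take all remaining observations at $z_0$.

*Two indistinguishable laws.* Let $P_0$ be the law of the data when $m=0$. Let $P_1$ be their law when $m=m_{1,\xi}$ and the $\xi_y$ are independent uniform signs. Under $P_1$ we have $\alpha t_i-Y_i=\alpha\xi_y-\varepsilon_i$, so $t_i$ is the conditional mean of $\xi_y$ given the past.

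Given the past, $Y_i$ is therefore standard normal noise plus an independent variable $V$ with $EV=0$ and $|V|\le2\alpha$. If $V'$ is an independent copy of $V$, the chi-squared divergence of this law from $N(0,1)$ is

$$Ee^{VV'}-1\le E(VV')^2\le16\alpha^4.$$

This also bounds the Kullback–Leibler divergence. Observations at $z_0$ contribute nothing. By the chain rule and (3.1), the divergence of $P_1$ from $P_0$ is at most $16rkN\alpha^4\le Cka^2\to0$. Their total variation distance thus tends to zero.

*The worth of the design.* Call a site *good* if $\sum_i(t_i-\bar t)^2\ge N/10$. Under $P_0$, $s_i$ differs from the random walk $-\alpha\sum_{l\le i}\varepsilon_l$ by at most $N\alpha^2\le2$. Since $N\alpha^2\to1$, Donsker's theorem shows that, with probability at least $c$, this walk exceeds 3 throughout $[N/5,2N/5]$ and is below $-3$ throughout $[4N/5,N]$. The site is then good. The sites are independent under $P_0$. Hence, for a small enough $c$, the event $\mathcal A$ that at least $ck$ groups consist entirely of good sites satisfies $P_0(\mathcal A)\to1$.

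Fix a design in $\mathcal A$. We bound $R_T$ by exhibiting weights, so bias and variance now refer to the two terms of (1.1). At a good site, the least squares slope $\widehat D_y$ in the last coordinate has weights

$$w_i=\frac{t_i-\bar t}{a\sum_l(t_l-\bar t)^2},\qquad\sum_iw_i^2\le C,\qquad\sum_i|w_i|\le C/a.$$

These weights are exact for linear functions. By Lemma 2.1(a), the bias of $\widehat D_y$ for $\partial_df(z_y)$ is at most $Ca^\beta$ for all $f\in\mathcal B$. The same lemma gives, for each group,

$$\Big|\partial_df(z_0)-\sum_{j=1}^r(-1)^{j+1}\binom rj\partial_df(z_{jy})\Big|\le C\rho^{\nu-1}.$$

Let $\widehat D$ be the average of

$$\sum_{j=1}^r(-1)^{j+1}\binom rj\widehat D_{jy}\tag{3.3}$$

over the groups whose sites are all good. Its variance is at most $C/k$. Since $|\partial_df(z_0)-\partial_df(0)|\le Ca^\beta$, (3.1) shows that its bias for $\partial_df(0)$ is at most $Ck^{-1/2}$.

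For the function value, use the mean response at $z_0$ minus $a\widehat D$. Because $|f(0)-f(z_0)+a\partial_df(0)|\le Ca^{1+\beta}$, its maximum mean squared error is at most $C(1/n+a^2/k)\le Ca^2/k$. For both targets we have shown that

$$R_T\le C\tau^2/k\qquad\text{on }\mathcal A.\tag{3.4}$$

*Conclusion.* Since $P_0(\mathcal A)\to1$ and the total variation distance tends to zero,

$$P_0(\mathcal A,\ |\widehat T|\ge|\tau|/2)+P_1(\mathcal A,\ |\widehat T|<|\tau|/2)\ge1-o(1),$$

uniformly in $\widehat T$. By (3.2) and (3.4), each of the two events implies $(\widehat T-Tm)^2\ge\tau^2/4\ge ckR_T$ under the corresponding law. One of them has probability at least $1/3$, and $P_1$ is a mixture over functions in $\mathcal B$. □

**4. Further extensions.**

4.1. *One predictor.* When $d=1$ there is room for only one root-finding problem, but it can be pursued over many scales. The construction below is the classical stochastic approximation example of Lai and Robbins (1981) and Lai and Wei (1982). We place it inside $\mathcal B$ to complete the proof of (1.3).

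THEOREM 4.1. *Let $d=1$ and $\nu>1$, let $T$ be a target, and suppose that the errors are independent standard normal. For all large $n$ there is a feedback rule under which every estimator satisfies*

$$\sup_{m\in\mathcal B}P_m\{(\widehat T-Tm)^2\ge c(\log n)R_T\}\ge\tfrac13.$$

PROOF. Take $x=0$. Choose $b>0$ so that $m_\xi(z)=b(z-\xi)\phi(z)$ lies in $\mathcal B$ whenever $|\xi|\le1$. Put $\rho=n^{-1/4}$ and $i_0=(b\rho)^{-2}$. Use the Robbins–Monro rule

$$X_1=0,\qquad X_{i+1}=X_i-\frac{Y_i}{b(i_0+i)}.$$

Let $P_0$ correspond to $m=0$. Let $P_1$ correspond to the linear function $b(z-\xi)$ with $\xi\sim N(0,\rho^2)$. Under $P_1$, $X_i$ is the posterior mean of $\xi$, and $Y_i$ given the past is $N\{0,1+(i_0+i-1)^{-1}\}$. The Kullback–Leibler divergence of $P_1$ from $P_0$ is therefore at most $\sum_i(i_0+i-1)^{-2}\to0$.

Under $P_0$, Kolmogorov's inequality gives $\max_i|X_i|\le5\rho$ with probability at least $0.96$. For $i_0\le2^j\le n/2$, let $V_j$ be the sum of squares of the $X_i$ with $2^j<i\le2^{j+1}$ about their own mean. The $V_j$ depend on disjoint sets of errors, so they are independent. Within a block, $E(X_i-X_l)^2\ge c|i-l|4^{-j}$, which gives $EV_j\ge c$.

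A nonnegative quadratic form in centered normal variables satisfies $EV_j^2\le3(EV_j)^2$. The Paley–Zygmund inequality then gives $P_0(V_j\ge EV_j/2)\ge1/12$. There are at least $c\log n$ blocks, so for large $n$ the event

$$\mathcal A=\Big\{\max_i|X_i|\le5\rho,\ \ \sum_i(X_i-\bar X)^2\ge c\log n\Big\}$$

has $P_0(\mathcal A)\ge0.9$.

For a design in $\mathcal A$, use the weights of the least squares line in (1.1). For $f\in\mathcal B$, the remainder after linear expansion about $\bar X$ is at most $C\rho^\beta|X_i-\bar X|$. The slope thus has bias at most $C\rho^\beta$ and variance at most $C/\log n$. The intercept has bias at most $C\rho^{1+\beta}$ and variance at most $1/n+C\rho^2/\log n$. Hence $R_T\le C\tau^2/\log n$ on $\mathcal A$, where $\tau=b$ for the derivative and $\tau=b\rho/10$ for the function value.

For large $n$, the event $\rho/10\le|\xi|\le1$ has prior probability at least $0.9$. It implies that $m_\xi\in\mathcal B$ and $|Tm_\xi|\ge\tau$. On $\mathcal A$, the functions $m_\xi(z)$ and $b(z-\xi)$ agree at all design points, so they give the same probability to every subevent of $\mathcal A$. Finally,

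$$P_0(\mathcal A,\ |\widehat T|\ge\tau/2)+P_1(\mathcal A,\ |\widehat T|<\tau/2,\ \rho/10\le|\xi|\le1)\ge0.8-o(1).$$

The result follows as in Theorem 3.1. □

4.2. *A single interim look.* The rule in Section 3 reacts to every response. One might hope that a power of $n$ can be lost only through such frequent updating. The next theorem shows otherwise. Call a rule *two-stage* if an initial segment of the design is fixed and all the remaining points are determined by the responses in that segment.

THEOREM 4.2. *Under the assumptions of Theorem* 3.1, *for all large $n$ there is a two-stage rule under which every estimator satisfies*

$$\sup_{m\in\mathcal B}P_m\{(\widehat T-Tm)^2\ge cn^{2\gamma/5}R_T\}\ge c.$$

REMARK 5. We do not claim that the exponent $2\gamma/5$ is sharp. The proof uses a random code at its decoding threshold, so that the first stage can leave two distant explanations of the data both plausible. The second stage then samples only where they agree. The random construction resembles that of Nazarov (2003) for convex sets of large Gaussian perimeter.

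PROOF OF THEOREM 4.2. Keep the sites, parameters and functions $m_{\theta,\xi}$ of Section 3. Let $\kappa$ be the largest integer with $\kappa^2\lceil\kappa^{1/2}\rceil\le k$, so that $\kappa\asymp n^{2\gamma/5}$. Form $\lceil\kappa^{1/2}\rceil$ disjoint *blocks* of $\kappa^2$ groups. Each block contains $D=r\kappa^2$ sites. Put

$$N'=\lceil(\kappa\alpha^2)^{-1}\rceil\le N,\qquad\mu^2=N'\alpha^2\in[1/\kappa,2/\kappa],\qquad v=D\mu^2\asymp\kappa.$$

In the first stage, take $N'$ observations at $z_y$ for each site in each block. By (3.2), the vector $W=(-\sqrt{N'}\,\bar Y_y)_y$ for one block is sufficient for that block's vector $\xi$. Its law is $P_\xi=N(\mu\xi,I_D)$, whatever the value of $\theta$.

Let $K=\lceil e^{v/2}\rceil$. For sign vectors $\sigma_1,\dots,\sigma_K\in\{-1,1\}^D$, define

$$L_j=\exp(\mu\sigma_j^TW-v/2),\qquad\bar L=K^{-1}\sum_jL_j,\qquad G=\Big\{\max_jL_j\ge K,\ \bar L\le C_2\Big\}.$$

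We first show that the vectors and the constant $C_2$ can be chosen so that

$$P_0(G)\ge c\kappa^{-1/2}.\tag{4.1}$$

Draw the $\sigma_j$ independently and uniformly, and let

$$G_j=\Big\{K\le L_j\le2K,\ \ K^{-1}\sum_{l\ne j}L_l\le C_2-2\Big\}.$$

Each $G_j$ is contained in $G$, and no point belongs to more than $C_2$ of them. Since $L_j=dP_{\sigma_j}/dP_0$, we also have $P_0(G_j)\ge P_{\sigma_j}(G_j)/(2K)$.

Under $P_{\sigma_j}$, the variable $U=\sigma_j^TW/\sqrt D$ is $N(\sqrt v,1)$, and $\log L_j=\sqrt v\,U-v/2$. The condition $K\le L_j\le2K$ places $U$ in an interval of length $(\log2)/\sqrt v$ lying within $2/\sqrt v$ of its mean. This has probability at least $c/\sqrt v$ and, for large $n$, implies $U^2\le v+5$. The variable $|W|^2-U^2$ is independent of $U$ and is chi-squared with $D-1$ degrees of freedom. It is at most $D$ with probability at least $1/2$.

When both events occur, the average of $L_l$ over $\sigma_l$, for $l\ne j$, is

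$$e^{-v/2}\prod_y\cosh(\mu W_y)\le\exp\{\mu^2(|W|^2-D)/2\}\le\exp\{\mu^2(v+5)/2\}\le C.$$

For a large enough $C_2$, Markov's inequality now shows that $P_{\sigma_j}(G_j)$ has average at least $c/\sqrt v$. Summing over $j$ shows that (4.1) holds on average, and hence for some choice of the vectors. Fix that choice.

If $G$ occurs in some block, select the first such block and the first $j$ with $L_j\ge K$ in it. In the second stage, take $N'$ observations at $(y,a+a\sigma_{j,y})$ for each site $y$ of that block. In every case, take all remaining observations at $z_0$.

Suppose that a block has been selected. At each of its sites, the difference quotient of the two sample means has variance $2/(N'a^2)\le C\kappa$ and bias at most $Ca^\beta$, in the sense of (1.1). Use these quotients in (3.3) and average over the $\kappa^2$ groups. The argument for (3.4) gives $R_T\le C\tau^2/\kappa$.

Now place a prior on $(\theta,\xi)$. Let $\theta$ be uniform on $\{0,1\}$. Independently in each block, let $\xi=0$ with probability $1/2$, and otherwise let $\xi=\sigma_j$ with $j$ uniform. Set $\xi_y=0$ at unused sites. By (4.1) and the independence of the blocks, some block is selected with probability at least $c$.

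Condition on first-stage data that lead to a selection. In the selected block, $\xi=0$ has posterior probability $1/(1+\bar L)$, and $\xi=\sigma_j$ has posterior probability at least $(L_j/K)/(1+\bar L)$. Moreover, $\theta$ is still uniform and independent of $\xi$. Thus each of the possibilities $(\theta,\xi)=(0,0)$ and $(\theta,\xi)=(1,\sigma_j)$ in that block has posterior probability at least $1/\{2(1+C_2)\}$.

By (3.2), every second-stage response has mean zero under both possibilities, while their values of $Tm$ differ by $|\tau|$. Every estimator therefore errs by at least $|\tau|/2$ with conditional probability at least $1/\{2(1+C_2)\}$. Since $\tau^2\ge c\kappa R_T$ and the prior is supported on $\mathcal B$, the theorem follows. □

## REFERENCES

BIRMAN, M. S. and SOLOMJAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* **73** 331–355.

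BRUDNYI, YU. A. and GANZBURG, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* **7** 345–356.

CHOWDHURY, S. R. and GOPALAN, A. (2017). On kernelized multi-armed bandits. *Proc. Mach. Learn. Res.* **70** 844–853.

COHEN, A., DAHMEN, W., DAUBECHIES, I. and DEVORE, R. (2001). Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.* **11** 192–226.

DELATTRE, S. and GAÏFFAS, S. (2011). Nonparametric regression with martingale increment errors. *Stochastic Process. Appl.* **121** 2899–2924.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

DUPONT, T. and SCOTT, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* **34** 441–463.

FAN, J. (1992). Design-adaptive nonparametric regression. *J. Amer. Statist. Assoc.* **87** 998–1004.

KHAMARU, K., DESHPANDE, Y., LATTIMORE, T., MACKEY, L. and WAINWRIGHT, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

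LAI, T. L. and ROBBINS, H. (1981). Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes. *Z. Wahrsch. Verw. Gebiete* **56** 329–360.

LAI, T. L. and WEI, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10** 154–166.

LATTIMORE, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Proc. Mach. Learn. Res.* **195**.

LIN, L., YING, M., GHOSH, S., KHAMARU, K. and ZHANG, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. *Adv. Neural Inf. Process. Syst.* **36**.

NAZAROV, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* **1807** 169–187. Springer, Berlin.

NEMIROVSKI, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738** 85–277. Springer, Berlin.

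RUPPERT, D. and WAND, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* **22** 1346–1370.

SACKS, J. and YLVISAKER, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6** 1122–1137.

VAKILI, S., SCARLETT, J. and JAVIDI, T. (2021). Open problem: tight online confidence intervals for RKHS elements. *Proc. Mach. Learn. Res.* **134** 4647–4652.

WHITEHOUSE, J., WU, Z. S. and RAMDAS, A. (2023). On the sublinear regret of GP-UCB. *Adv. Neural Inf. Process. Syst.* **36**.

WONGKEW, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* **159** 177–184.

YOMDIN, Y. (1984). The set of zeroes of an "almost polynomial" function. *Proc. Amer. Math. Soc.* **90** 538–542.
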